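# A SHORT PROOF OF BRECKNER'S MAXIMUM PRINCIPLE FOR A MULTIOBJECTIVE OPTIMAL CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** W. W. Breckner proved a maximum principle for local weak solutions of a multiobjective control problem with a Fredholm state equation in a Banach space, piecewise continuous controls and finitely many integral constraints described by convex cones. We derive it directly from the classical implicit function theorem and one separation in a Euclidean space. The data are assumed to be continuous together with their state derivatives, and the linearized state equation to be uniquely solvable. The boundedness and equicontinuity hypotheses of the original theorem are not needed.

2020 *Mathematics Subject Classification.* 49K21, 49K27, 90C29.

## 1. Introduction

The maximum principle considered here was stated by Breckner in [2, Theorem 5.1] and proved in full in [3, Theorem 2]. That proof, the only earlier one known to us, imports an abstract multiplier rule from [2] and verifies its ten hypotheses by separate estimates. The purpose of this note is to replace both the rule and the verification by a short self-contained argument.

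The closest simple proofs concern differential equations. They all face the difficulty that the widths of needle variations are nonnegative. Korytowski [8] and Dmitruk and Osmolovskii [5], following the scheme of [1], extend the endpoint map to negative widths, apply a multiplier rule to each packet of needles, and find a common multiplier by compactness. Blot and Yilmaz [4] proceed similarly in Banach spaces. The older scheme, based on separation, needs a covering theorem on a cone, which is obtained from Brouwer's theorem or from a modified Newton method (see the account in [5]).

Our proof rests on two observations. First, a packet of needles changes the Fredholm equation by a sum of integrals over short intervals. If these are read as oriented integrals, the equation is already continuously differentiable for widths of either sign. Second, if separation fails, the linearized system has a solution in which all widths are strictly positive, and the ordinary implicit function theorem then solves the nonlinear system with positive widths. Thus we need no extension lemma, covering theorem or imported multiplier rule, and no compactness argument for the multipliers. Coinciding needle times require no separate treatment.

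The ingredients are classical. Separation in the image space by means of derived sets, including differentiable ones, goes back to Hestenes [6], [7], and Theorem 1 below is a variant of his rule. We also recall from his work the device of shifting each needle by the widths of the preceding ones; a similar shift occurs in [1]. The set $D$ of first variations is essentially Breckner's. What we contribute is the shorter proof, which also removes several hypotheses.

## 2. Notations

We write $R^m_+$ for the nonnegative orthant of $R^m$ and $\langle\cdot,\cdot\rangle$ for the inner product. A *convex cone* is a nonempty convex set $K$ with $sK\subseteq K$ for all $s>0$. Its dual is
$$K^*=\{\lambda \mid \langle k,\lambda\rangle\ge 0 \text{ for all } k\in K\}.$$
Interior and closure are denoted by int and cl, the Fréchet derivative by $d$, and the partial derivative in the $i$th variable by $d_i$. Continuity of derivatives refers to the operator norm.

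Besides elementary calculus in Banach spaces and the bounded inverse theorem, we use three textbook facts.

**(I)** Let $G$ be a $C^1$ map between Banach spaces, defined near $(t_0,x_0)$, with $G(t_0,x_0)=0$ and $d_2G(t_0,x_0)$ an isomorphism. Then there is a $C^1$ function $x(t)$, defined near $t_0$, such that $x(t_0)=x_0$ and $G(t,x(t))=0$.

**(S)** If $Q\ne R^m$ is a convex cone in $R^m$, there is a vector $\lambda\neq0$ with $\langle z,\lambda\rangle\le0$ for all $z\in Q$.

**(U)** Let $\theta$ be a continuous map between metric spaces and $Z$ a compact subset of its domain. For every $\varepsilon>0$ there is a $\delta>0$ such that $\operatorname{dist}(\theta(z),\theta(z'))<\varepsilon$ whenever $z\in Z$ and $\operatorname{dist}(z,z')<\delta$. The point $z'$ need not belong to $Z$.

## 3. A Necessary Optimality Condition

In the application, $Y$ will consist of the attainable increments of the integral functionals, $C$ of the increments forbidden by optimality, and $D$ of the first variations.

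**THEOREM 1.** *Let $Y$, $C$, $D$ be subsets of $R^m$ with $Y\cap C=\emptyset$ and $0\in D$, which satisfy the following conditions:*

(i) *$C$ is nonempty and convex, and $sC\subseteq C$ for $0<s\le1$;*

(ii) *for any $d^1,\dots,d^n\in D$ there is a $C^1$ function $y$ from a neighbourhood of $0\in R^n$ to $R^m$ such that*
$$y(0)=0,\qquad dy(0)t=\sum_{j=1}^n t_jd^j\quad(t\in R^n),$$
*and $y(t)\in Y$ for all $t\in R^n_+$ in that neighbourhood.*

*Then there is a vector $\lambda\ne0$ such that*
$$\langle d,\lambda\rangle\le 0\le\langle c,\lambda\rangle\quad\text{for all } d\in D,\ c\in \operatorname{cl}C. \tag{1}$$

*Proof.* Let $Q$ be the convex cone of all finite nonnegative combinations of the vectors $d-c$, where $d\in D$ and $c\in C$. It suffices to show that $Q\neq R^m$. Indeed, (S) then gives $\lambda\ne0$ with $\langle d,\lambda\rangle\le\langle c,\lambda\rangle$ on $D\times\operatorname{cl}C$, and (1) follows because $0\in D$ and $0\in\operatorname{cl}C$.

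Suppose that $Q=R^m$. Finitely many vectors $d^j-c^j$ $(1\le j\le n)$ suffice to represent the coordinate vectors of $R^m$ and their negatives. So the linear map
$$Lt=\sum_{j=1}^n t_j(d^j-c^j)$$
sends $R^n_+$ onto $R^m$. Let $M$ be a linear right inverse of $L$. Put $e=(1,\dots,1)$, choose $e'\in R^n_+$ with $Le'=-Le$, and set $p=e+e'$. Then $Lp=0$ and all coordinates of $p$ are positive.

Take $y$ from (ii) and put $\psi(t)=y(t)-\sum_j t_jc^j$, so that $\psi(0)=0$ and $d\psi(0)=L$. At the origin, the function
$$(\varepsilon,w)\in R\times R^m\longmapsto\psi(\varepsilon p+Mw)$$
has the partial derivatives $Lp=0$ and $LM=\mathrm{id}$. By (I), it vanishes along a curve $w=w(\varepsilon)$ with $w(0)=0$ and $w'(0)=0$. For small $\varepsilon>0$, the vector
$$t=\varepsilon p+Mw(\varepsilon)=\varepsilon p+o(\varepsilon)$$
has positive coordinates with sum $s\le1$. Hence $y(t)\in Y$, while $\psi(t)=0$ gives
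$$y(t)=s\sum_{j=1}^n \frac{t_j}{s}\,c^j\in sC\subseteq C .$$
This contradicts $Y\cap C=\emptyset$. ∎

## 4. The Maximum Principle

Let $I=[0,T]$ with $T>0$, let $\mathcal V$ and $\mathcal W$ be real Banach spaces, and let $V\subseteq\mathcal V$ be nonempty. The states belong to $\mathcal X=C(I,\mathcal W)$, with the maximum norm. The controls belong to the set $PC(I,V)$ of piecewise continuous functions $u:I\to V$ that are left continuous on $]0,T]$ and continuous at $0$. As usual, piecewise continuity means that $u$ has finitely many discontinuities and has one-sided limits in $\mathcal V$. In particular, $\operatorname{cl}u(I)$ is a compact subset of $\operatorname{cl}V$.

Put $m=m_1+m_2+m_3$, and consider continuous functions
$$\varphi=(\varphi_1,\varphi_2,\varphi_3):I\times\mathcal W\times\operatorname{cl}V\to R^{m_1}\times R^{m_2}\times R^{m_3}=R^m,$$
$$\phi:I\times I\times\mathcal W\times\operatorname{cl}V\to\mathcal W,$$
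whose derivatives $d_2\varphi$ and $d_3\phi$ exist and are continuous. Let $K_i\subseteq R^{m_i}$ $(i=1,2,3)$ be convex cones with $\operatorname{int}K_1\ne\emptyset$. Write
$$f(x,u)=(f_1,f_2,f_3)(x,u)=\int_0^T\varphi(\tau,x(\tau),u(\tau))\,d\tau .$$
The problem is

**(ECP)** $\qquad f_1(x,u)\longrightarrow_{K_1}\max$ weakly

over the pairs $(x,u)\in\mathcal X\times PC(I,V)$ that satisfy $f_2(x,u)\in K_2$, $f_3(x,u)\in K_3$ and
$$x(\sigma)=\int_0^T\phi(\sigma,\tau,x(\tau),u(\tau))\,d\tau\qquad(\sigma\in I). \tag{2}$$

Such pairs are called feasible. A feasible pair $(x_0,u_0)$ is a *local solution* if $x_0$ has a neighbourhood $\mathcal N$ in $\mathcal X$ such that no feasible pair $(x,u)$ with $x\in\mathcal N$ satisfies $f_1(x,u)\in f_1(x_0,u_0)+\operatorname{int}K_1$.

**THEOREM 2.** *Under the assumptions above, let $(x_0,u_0)$ be a local solution to* (ECP). *Suppose that*

(j) *the operator $A:\mathcal X\to\mathcal X$ given by*
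$$Az=z-\int_0^T d_3\phi(\cdot,\tau,x_0(\tau),u_0(\tau))z(\tau)\,d\tau$$
*is bijective.*

*Then there is a nonzero vector $\lambda^*=(\lambda_1^*,\lambda_2^*,\lambda_3^*)\in K_1^*\times K_2^*\times K_3^*$ such that*
$$\max\{H(\tau,v)\mid v\in V\}=H(\tau,u_0(\tau))\quad\text{for all }\tau\in I \tag{3}$$
*and*
$$\langle f_i(x_0,u_0),\lambda_i^*\rangle=0\quad\text{for } i=2,3. \tag{4}$$
*Here*
$$H(\tau,v)=\Big\langle\varphi(\tau,x_0(\tau),v)+\int_0^T d_2\varphi(\sigma,x_0(\sigma),u_0(\sigma))h(\sigma;\tau,v)\,d\sigma,\ \lambda^*\Big\rangle,$$
*and $h(\cdot\,;\tau,v)\in\mathcal X$ is the solution of the variational equation $Ah=\phi(\cdot,\tau,x_0(\tau),v)$.*

This contains [3, Theorem 2]. There it is assumed in addition that $K_2$ and $K_3$ are closed, that $\operatorname{int}K_2\neq\emptyset$, that $d_3\phi$ is uniformly equicontinuous on bounded sets of states, and that $d_2\varphi$ is bounded near $x_0$ uniformly over $V$ (condition (jj)). Moreover, (3) is asserted there only at the continuity points of $u_0$ in $]0,T]$, and (4) only for $i=2$.

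*Proof.* Put $k_i=f_i(x_0,u_0)$ and
$$C=\operatorname{int}K_1\times(K_2-k_2)\times(K_3-k_3),$$
$$Y=\{f(x,u)-f(x_0,u_0)\mid (x,u)\in\mathcal N\times PC(I,V)\text{ satisfies (2)}\}.$$
Local optimality says precisely that $Y\cap C=\emptyset$. The first factor of $C$ is a convex cone, and the other two are convex sets containing $0$. So $C$ satisfies condition (i) of Theorem 1.

The operator $A$ is bounded and bijective, so $A^{-1}$ is bounded. For $z\in\mathcal X$ and $(\tau,v)\in I\times V$, define
$$Bz=\int_0^T d_2\varphi(\sigma,x_0(\sigma),u_0(\sigma))z(\sigma)\,d\sigma,$$
$$\alpha(\tau,v)=\varphi(\tau,x_0(\tau),v)-\varphi(\tau,x_0(\tau),u_0(\tau)),$$
$$\beta(\tau,v)=\phi(\cdot,\tau,x_0(\tau),v)-\phi(\cdot,\tau,x_0(\tau),u_0(\tau)),$$
$$d(\tau,v)=\alpha(\tau,v)+BA^{-1}\beta(\tau,v).$$
Let $J$ be the set of continuity points of $u_0$ in $]0,T[$. It is open and omits only finitely many points of $I$. Put
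$$D=\{d(\tau,v)\mid(\tau,v)\in J\times V\}.$$
The choice $v=u_0(\tau)$ shows that $0\in D$. In the first two steps we verify condition (ii).

*Step 1: Differentiability of the integrals.* Combine the two integrands into
$$g(\tau,w,v)=\big(\phi(\cdot,\tau,w,v),\ \varphi(\tau,w,v)\big)\in\mathcal X\times R^m .$$
By (U), applied to the compact sets $I\times\{(\tau,w,v)\}$, both $\phi$ and $d_3\phi$ are continuous in $(\tau,w,v)$ uniformly in $\sigma$. Hence $g$ is continuous and, by the mean value inequality, has the continuous derivative $d_2g$ with components $d_3\phi$ and $d_2\varphi$.

For $u\in PC(I,V)$ and $(x,q)\in\mathcal X\times I$, put
$$\Gamma_u(x,q)=\int_0^q g(\tau,x(\tau),u(\tau))\,d\tau .$$
Fix $x$. The points $(\tau,x(\tau),u(\tau))$ lie in the compact set $I\times x(I)\times\operatorname{cl}u(I)$. So $\|d_2g\|$ is bounded at these points by some $\kappa$, and by (U),
$$\eta(\delta)=\sup_{\tau\in I,\ \|w\|\le\delta}\big\|d_2g(\tau,x(\tau)+w,u(\tau))-d_2g(\tau,x(\tau),u(\tau))\big\|$$
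tends to $0$ as $\delta\to0$. The mean value inequality now gives
$$d_1\Gamma_u(x,q)z=\int_0^q d_2g(\tau,x(\tau),u(\tau))z(\tau)\,d\tau,$$
with remainder at most $T\eta(\|z\|)\|z\|$. This derivative is continuous on $\mathcal X\times I$, since
$$\|d_1\Gamma_u(x+z,q')-d_1\Gamma_u(x,q)\|\le T\eta(\|z\|)+\kappa|q'-q| .$$
If $u$ is continuous on $J$, then $d_2\Gamma_u(x,q)=g(q,x(q),u(q))$ exists and is continuous on $\mathcal X\times J$. Thus, for $u=u_0$ and for every constant control $u$, the function $\Gamma_u$ is $C^1$ on $\mathcal X\times J$, and $\Gamma_u(\cdot,T)$ is $C^1$ on $\mathcal X$.

*Step 2: Needle variations.* Let $d^j=d(\tau_j,v_j)$ $(1\le j\le n)$ be points of $D$, numbered so that $\tau_1\le\dots\le\tau_n$. For all $t\in R^n$ near $0$, whatever the signs of the coordinates, the numbers
$$a_j=\tau_j+t_1+\dots+t_{j-1},\qquad b_j=a_j+t_j$$
belong to $J$. Using oriented integrals, define $(\Phi,\Psi)(x,t)\in\mathcal X\times R^m$ by
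$$(\Phi,\Psi)(x,t)=\int_0^T g(\tau,x(\tau),u_0(\tau))\,d\tau+\sum_{j=1}^n\int_{a_j}^{b_j}\big[g(\tau,x(\tau),v_j)-g(\tau,x(\tau),u_0(\tau))\big]\,d\tau . \tag{5}$$
The $j$th summand equals $(\Gamma_{v_j}-\Gamma_{u_0})(x,b_j)-(\Gamma_{v_j}-\Gamma_{u_0})(x,a_j)$, so $(\Phi,\Psi)$ is $C^1$ by Step 1. At $t=0$ we have $a_j=b_j=\tau_j$, and $b_j-a_j=t_j$ for all $t$. Therefore, at the point $(x_0,0)$,
$$(\Phi,\Psi)=(x_0,f(x_0,u_0)),\qquad d_1(\Phi,\Psi)=(\mathrm{id}-A,\ B),$$
$$\frac{\partial(\Phi,\Psi)}{\partial t_j}=\big(\beta(\tau_j,v_j),\ \alpha(\tau_j,v_j)\big).$$

By (j) and (I), the equation $x-\Phi(x,t)=0$ has a $C^1$ solution $t\mapsto x_t\in\mathcal N$ near $t=0$, which equals $x_0$ at $t=0$. Its derivative with respect to $t_j$ at $0$ is $A^{-1}\beta(\tau_j,v_j)$. Hence
$$y(t)=\Psi(x_t,t)-f(x_0,u_0)$$
is $C^1$, vanishes at $0$, and satisfies
$$\frac{\partial y}{\partial t_j}(0)=\alpha(\tau_j,v_j)+BA^{-1}\beta(\tau_j,v_j)=d^j .$$

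Now let $t\in R^n_+$ be small. Since $a_{j+1}-b_j=\tau_{j+1}-\tau_j\ge0$, the intervals $]a_j,b_j]$ are pairwise disjoint, and they lie in $]0,T[$. Let $u_t$ equal $v_j$ on $]a_j,b_j]$ and $u_0$ elsewhere. Then $u_t\in PC(I,V)$, and the right-hand side of (5) is $\int_0^T g(\tau,x(\tau),u_t(\tau))\,d\tau$. So $(x_t,u_t)$ satisfies (2), and
$$y(t)=f(x_t,u_t)-f(x_0,u_0)\in Y .$$
This proves condition (ii).

*Step 3: The multipliers.* Theorem 1 provides a vector $\lambda^*\ne0$ satisfying (1). The set $\operatorname{cl}C$ is the product of $\operatorname{cl}K_1$, $\operatorname{cl}K_2-k_2$ and $\operatorname{cl}K_3-k_3$, and each factor contains $0$. Testing (1) on one factor at a time gives $\lambda_1^*\in K_1^*$ and
$$\langle k,\lambda_i^*\rangle\ge\langle k_i,\lambda_i^*\rangle\quad\text{for all }k\in K_i,\ i=2,3 .$$
The choices $k=2k_i$ and $k=k_i/2$ yield (4). The same inequality then gives $\lambda_i^*\in K_i^*$.

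Finally, the definition of $H$ shows that
$$H(\tau,v)-H(\tau,u_0(\tau))=\langle d(\tau,v),\lambda^*\rangle\quad\text{for all }(\tau,v)\in I\times V .$$
By (1), this is nonpositive for $\tau\in J$. For fixed $v$, the function $d(\cdot,v)$ is left continuous on $]0,T]$ and continuous at $0$, because $u_0$ has these properties and $g$ is continuous. As $I\setminus J$ is finite, the inequality extends to every $\tau\in I$. This proves (3). ∎
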